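\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\smallskip}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\var}{\operatorname{var}}
\begin{document}

\title{The $\chi^2$ bound for the double robust score test:\\ a short proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Kleibergen and Zhan (2021) bounds the limiting null distribution of the double robust Lagrange multiplier (DRLM) statistic by $\chi^2(m)$, for any covariance matrix of the moments and their derivatives. We show that this theorem is false as stated, so it has no proof at full strength. A linear model with one parameter and two moments violates it at the 5\% level, and with many parameters the rejection probability can be arbitrarily close to one. The bound is true, for every $m$, when the covariance matrix has Kronecker product structure, as in homoskedastic asset pricing and instrumental variables models. Our proof is a single conditioning step and uses no numerical verification. For $m=1$, no other covariance matrix gives the bound in all models and at all levels. A randomized version of the statistic satisfies the bound under the original assumptions.
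\end{abstract}

\section{Introduction}

Since Stock and Wright (2000), Kleibergen (2002, 2005) and Moreira (2003), tests have been available whose size does not depend on the strength of identification. These tests require the moment condition to hold at some parameter value. Kleibergen and Zhan (2021), henceforth KZ, drop this requirement. They test hypotheses on the minimizer of the population version of the continuous updating objective function of Hansen et al.\ (1996). Their main result, Theorem 5, states that their DRLM statistic is asymptotically bounded by a $\chi^2(m)$ variable.\footnote{All statements about KZ refer to the arXiv version of May 2021. The abstract of the journal version, Kleibergen and Zhan (2025), also announces a $\chi^2$ bound. We have not compared the assumptions or proofs of the two versions.}

The argument in KZ establishes the bound when the noncentrality parameters are zero and when they diverge. In between, it needs the distribution function to be monotone in these parameters. This is supported by a numerical illustration and is not proved, also not in the Kronecker case. We know of no earlier complete proof of that case, and of no earlier counterexample.

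In the limit, the DRLM statistic is the Wald statistic for orthogonality of a normal mean vector and a normal mean matrix. Its scalar version is the statistic of Sobel (1982). Drton and Xiao (2016) and Dufour et al.\ (2013) study Wald statistics at singular points of the null hypothesis, and Andrews and Mikusheva (2016) bound minimum distance statistics for curved hypotheses. Ding and Yap (2026) and Vestre (2026) construct two-step tests of the related quadratic restriction that defines the two stage least squares estimand. Bei and Navjeevan (2026) find in simulations that Wald intervals for a product of two means can undercover. Our counterexample builds that phenomenon into a GMM model, and we verify it with a second order expansion of the kind used by Phillips and Park (1988).

In this paper, we replace the monotonicity argument by conditioning. Making a score normal by conditioning on the Jacobian is the idea of Kleibergen (2002, 2005) and Moreira (2003). KZ use it, and its mirror image of conditioning on the moments, to motivate their weight matrix. We condition on one part of the moments and on the complementary part of the Jacobian. The score is then exactly normal with mean zero, and its covariance matrix is at most the weight matrix. This step needs a condition that Theorem 5 of KZ does not impose, so our result is narrower than their claim. We show that this is unavoidable.

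Section 2 states the setting and the claim. Section 3 gives the bound. Section 4 gives the counterexample, a necessary condition on the covariance matrix, and a repair. Section 5 concludes. All proofs are in the Appendix, and none uses a result from KZ.

\section{GMM with local misspecification}

Let $f_t(\theta)$ be a $k\times1$ moment function of $\theta\in\mathbb R^m$, with $k>m$ and mean $\mu_f(\theta)$. Write $f_T(\theta)$ for its sample average and $q_T(\theta)=\partial f_T(\theta)/\partial\theta'$. The limiting covariance matrix $V(\theta)$ of $\sqrt T(f_T',\vc(q_T)')'$ has blocks $V_{ff}$, $V_{\theta f}=V_{f\theta}'$ and $V_{\theta\theta}$, with $V_{ff}$ nonsingular. The pseudo-true value $\theta^*$ minimizes
\[
Q_p(\theta)=\mu_f(\theta)'V_{ff}(\theta)^{-1}\mu_f(\theta).
\]
Functions written without an argument are evaluated at $\theta^*$. The hypotheses of Theorem 5 of KZ are the following.

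\paragraph{Assumption 1.} $\sqrt T\big((f_T-Ef_T)',\vc(q_T-Eq_T)'\big)'\to_d(\psi_f',\psi_\theta')'\sim N(0,V)$, where $V$ may be singular.

\paragraph{Assumption 2.} The estimator $\hat V$ is consistent for $V$, and the derivative of $\hat V_{ff}$ is consistent for that of $V_{ff}$.

\paragraph{Assumption 3.} The limits $\bar\mu_f=\lim\sqrt T\,Ef_T$ and $\bar J=\lim\sqrt T\,Eq_T$ are finite. The $k\times m$ matrix $\bar D$ with $\vc\bar D=\vc\bar J-V_{\theta f}V_{ff}^{-1}\bar\mu_f$ satisfies the first order condition $\bar D'V_{ff}^{-1}\bar\mu_f=0$.

\subsection{The statistic and its limit}

Let $\vc\hat D=\vc q_T-\hat V_{\theta f}\hat V_{ff}^{-1}f_T$ and $\hat V_{\theta\theta.f}=\hat V_{\theta\theta}-\hat V_{\theta f}\hat V_{ff}^{-1}\hat V_{f\theta}$. We standardize these as
\[
x_T=\sqrt T\,\hat V_{ff}^{-1/2}f_T,\qquad Y_T=\sqrt T\,\hat V_{ff}^{-1/2}\hat D,\qquad
\hat\Sigma=(I_m\otimes\hat V_{ff}^{-1/2})\hat V_{\theta\theta.f}(I_m\otimes\hat V_{ff}^{-1/2}).
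\]
For a $k$-vector $x$ and a $k\times m$ matrix $Y$, define
\begin{equation}\label{L}
S(x)=(I_m\otimes x)'\Sigma(I_m\otimes x),\qquad W=S(x)+Y'Y,\qquad L_\Sigma(x,Y)=x'YW^{-1}Y'x .
\end{equation}
Definition 1 of KZ then reads $DRLM(\theta^*)=L_{\hat\Sigma}(x_T,Y_T)$.

Put $\mu=V_{ff}^{-1/2}\bar\mu_f$ and $D=V_{ff}^{-1/2}\bar D$, and let $\Sigma$ be the probability limit of $\hat\Sigma$. By Lemma 1 in the Appendix, the statistic converges in distribution to $L=L_\Sigma(x,Y)$, where
\begin{equation}\label{limit}
x\sim N(\mu,I_k),\qquad \vc Y\sim N(\vc D,\Sigma),\qquad x\text{ and }Y\text{ are independent},\qquad D'\mu=0 .
\end{equation}
Like KZ, whose limit expression contains $W^{-1}$, we take $W$ to be nonsingular with probability one. This is automatic if $\Sigma$ is positive definite or $D$ has rank $m$. In the latter case, $\det W$ is a nonzero polynomial in the underlying normal variables.

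Theorem 5 of KZ claims that Assumptions 1--3 imply
\begin{equation}\label{claim}
\lim_{T\to\infty}\Pr\big[DRLM(\theta^*)>cv_{\chi^2(m)}(\alpha)\big]\le\alpha ,
\end{equation}
where $cv_{\chi^2(m)}(\alpha)$ is the $1-\alpha$ quantile of $\chi^2(m)$.

\section{Bound on the DRLM statistic}

The score $Y'x$ is not normal, because both factors are random. Since $D'\mu=0$, however, we can split $\mathbb R^k$ into a subspace on which $Y$ has mean zero and its orthogonal complement, on which $x$ has mean zero. On each subspace we condition on the factor whose mean may be nonzero. What remains is linear in centered normal variables.

\paragraph{Theorem 1:} Let Assumptions 1--3 hold. Suppose there is a nonrandom orthogonal projection matrix $P$ such that
\begin{equation}\label{split}
P\mu=\mu,\qquad PD=0,\qquad PY\text{ and }(I_k-P)Y\text{ are independent}.
\end{equation}
Then (\ref{claim}) holds for all $\alpha\in(0,1)$. Such a $P$ exists in each of the following cases:
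\begin{enumerate}
\item[\textbf{a.}] $\Sigma=\Lambda\otimes I_k$ for some $m\times m$ matrix $\Lambda$, that is, $V_{\theta\theta.f}=\Lambda\otimes V_{ff}$, with $\mu$ and $D$ arbitrary;
\item[\textbf{b.}] $\mu=0$ or $D=0$, with $\Sigma$ arbitrary.
\end{enumerate}

\begin{proof}
See the Appendix.
\end{proof}

\paragraph{Example 1: Homoskedastic linear models}

Suppose that $V$ is the Kronecker product of an $(m+1)\times(m+1)$ matrix and a $k\times k$ matrix. Then $V_{ff}$ and $V_{\theta\theta.f}$ have the same second factor, so case a applies. This covers the homoskedastic linear instrumental variables (IV) model. It also covers the linear asset pricing model with i.i.d.\ errors, where
\[
V_{ff}=(1+\lambda_F'Q_{\bar F\bar F}^{-1}\lambda_F)\,\Omega,\qquad
V_{\theta\theta.f}=(Q_{\bar F\bar F}+\lambda_F\lambda_F')^{-1}\otimes\Omega .
\]
Theorem 1 therefore proves the bound in Corollary 1 of KZ in full, for any number of factors.

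\section{Size under general covariance matrices}

\subsection{A counterexample}

Consider the linear moment function
\begin{equation}\label{model}
f_t(\theta)=e_t+B_t\theta,\qquad e_t\sim N(\mu/\sqrt T,I_k),\qquad \vc B_t\sim N(\vc D/\sqrt T,\Sigma),
\end{equation}
where $D'\mu=0$, all $e_t$ and $B_t$ are independent, and $\hat V(\theta)$ is the sample covariance matrix. Here $V_{ff}(\theta)=I_k+\var(B_t\theta)$, and $V(0)$ is block diagonal with blocks $I_k$ and $\Sigma$. Whenever zero minimizes $Q_p$, Assumptions 1--3 hold and the limit (\ref{limit}) has the given $\mu$, $D$ and $\Sigma$. We take $m=1$, $k=2$ and
\begin{equation}\label{design}
\mu=r\begin{pmatrix}\sqrt3\\-3/2\end{pmatrix},\qquad
D=r\begin{pmatrix}\sqrt3\\2\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}1&0\\0&\sigma^2\end{pmatrix},\qquad r>0,\quad 0\le\sigma\le\tfrac16 .
\end{equation}

\paragraph{Theorem 2:} In the model (\ref{model})--(\ref{design}), $\theta^*=0$ is the unique global minimizer of $Q_p$.

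\medskip\noindent\textbf{a.} Let $\sigma=0$, let $c>0$ satisfy $c^2=cv_{\chi^2(1)}(\alpha)$, and let $\phi$ be the standard normal density. As $r\to\infty$,
\begin{equation}\label{excess}
\lim_{T\to\infty}\Pr[DRLM(\theta^*)>c^2]=\alpha+\frac{c\,\phi(c)\,[(3c^2-1)^2-50]}{1000\,r^2}+o(r^{-2}).
\end{equation}
Hence, for every $\alpha\le0.10$, (\ref{claim}) fails for all sufficiently large $r$. For each such $r$ it also fails for all sufficiently small $\sigma>0$, in which case $V$ is positive definite.

\medskip\noindent\textbf{b.} Let $\sigma=0$ and fix a sufficiently large $r$. Stack $m$ independent copies of the model, each with its own parameter, so that $k=2m$. For every $\alpha\in(0,1)$, the left side of (\ref{claim}) tends to one as $m\to\infty$.

\begin{proof}
See the Appendix.
\end{proof}

The excess in (\ref{excess}) is small, but part b shows that it accumulates over parameters. Part a also locates the error in the argument of KZ. The rejection probability approaches $\alpha$ from above as $r$ grows, so the monotonicity they rely on is false.

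\paragraph{Example 2: Heteroskedastic linear IV model}

Let $Z_t$ be uniform on the four points $(\pm\sqrt2,0)'$ and $(0,\pm\sqrt2)'$. Set $\sigma_t=1$ on the first two points and $\sigma_t=\sigma$ on the other two. With standard normal $\varepsilon_t$ and $\upsilon_t$, independent of each other and of $Z_t$, let
\[
y_t=Z_t'\mu/\sqrt T+\varepsilon_t,\qquad X_t=-Z_t'D/\sqrt T+\sigma_t\upsilon_t .
\]
The moment function $Z_t(y_t-X_t\theta)$ has the same mean and the same limiting covariance matrix as (\ref{model}). Theorem 2a therefore applies to an IV regression with two instruments and a heteroskedastic first stage.

\subsection{Covariance matrices that admit the bound}

The failure is not specific to the design (\ref{design}).

\paragraph{Theorem 3:} Fix $\Sigma$. Suppose that (\ref{claim}) holds for all $\alpha\in(0,1)$ in every model, linear or not, that satisfies Assumptions 1--3 with this $\Sigma$. Then $\var(Ya)$ is a multiple of $I_k$ for every $a\in\mathbb R^m$. If $m=1$, or more generally if all $k\times k$ blocks of $\Sigma$ are symmetric, it follows that $\Sigma=\Lambda\otimes I_k$.

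\begin{proof}
See the Appendix.
\end{proof}

For $m=1$, and for symmetric blocks, the condition in Theorem 1a is thus necessary as well as sufficient. For $m>1$, we leave open the case where $\Sigma$ differs from $\Lambda\otimes I_k$ by nonzero skew-symmetric blocks.

\subsection{Restoring the bound}

Kronecker structure can always be created by adding noise to the Jacobian. Andrews (2017) also perturbs the Jacobian randomly, there to guarantee full rank. Choose $\hat\Lambda$ such that $\hat\Lambda\otimes I_k-\hat\Sigma$ is positive semi-definite and $\hat\Lambda\to_p\Lambda$, with $\Lambda$ positive definite. If $\Sigma\ne0$, one choice is $I_m$ times the largest eigenvalue of $\hat\Sigma$. Draw $\nu\sim N(0,I_{km})$ independently of the data, and set
\[
\vc\tilde Y_T=\vc Y_T+(\hat\Lambda\otimes I_k-\hat\Sigma)^{1/2}\nu .
\]

\paragraph{Corollary 1.} Under Assumptions 1--3 and for any $\Sigma$, (\ref{claim}) holds with $L_{\hat\Lambda\otimes I_k}(x_T,\tilde Y_T)$ in place of $DRLM(\theta^*)$. The two statistics coincide when $\hat\Sigma=\hat\Lambda\otimes I_k$.

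\begin{proof}
See the Appendix.
\end{proof}

\section{Conclusions}

The $\chi^2(m)$ bound on the DRLM statistic follows from one conditioning step under Kronecker structure, and it is false without a restriction on the covariance matrix. The DRLM test with $\chi^2$ critical values is therefore justified in the homoskedastic linear models of KZ. In heteroskedastic or nonlinear models it needs a further condition, such as (\ref{split}), or a modification, such as the one in Corollary 1. Our results concern the local sequences of Theorem 5 of KZ. They do not address the calibrated critical values or the power improvement rule proposed there.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, D.W.K. (2017). Identification-robust subvector inference. Cowles Foundation discussion paper.
\item Andrews, I. and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.
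\item Bei, X. and M. Navjeevan (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\item Ding, R. and L. Yap (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.
\item Drton, M. and H. Xiao (2016). Wald tests of singular hypotheses. \emph{Bernoulli} 22, 38--59.
\item Dufour, J.-M., E. Renault and V. Zinde-Walsh (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.
\item Hansen, L.P., J. Heaton and A. Yaron (1996). Finite-sample properties of some alternative GMM estimators. \emph{Journal of Business and Economic Statistics} 14, 262--280.
\item Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. \emph{Econometrica} 70, 1781--1803.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73, 1103--1123.
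\item Kleibergen, F. and Z. Zhan (2021). Double robust inference for continuous updating GMM. arXiv:2105.08345.
\item Kleibergen, F. and Z. Zhan (2025). Double robust inference for continuous updating GMM. \emph{Quantitative Economics} 16, 295--327.
\item Moreira, M.J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.
\item Phillips, P.C.B. and J.Y. Park (1988). On the formulation of Wald tests of nonlinear restrictions. \emph{Econometrica} 56, 1065--1083.
\item Sobel, M.E. (1982). Asymptotic confidence intervals for indirect effects in structural equation models. \emph{Sociological Methodology} 13, 290--312.
\item Stock, J.H. and J.H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.
\item Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.
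\end{list}

\appendix
\section{Appendix: Lemma and proofs}

We write $A\succeq B$ if $A-B$ is positive semi-definite, and $A^+$ for the Moore--Penrose inverse. For $A\succeq0$ and $s$ in the range of $A$, completing the square gives
\begin{equation}\label{max}
s'A^+s=\max_a\,(2a's-a'Aa).
\end{equation}
In particular, $s'A^+s$ does not increase when $A$ increases.

\subsection{Lemma}

\paragraph{Lemma 1.} Under Assumptions 1--3, $(x_T,Y_T)\to_d(x,Y)$ as in (\ref{limit}), and $\Pr[DRLM(\theta^*)>b]\to\Pr[L>b]$ for every $b>0$.

\paragraph{Proof:} By Slutsky's theorem, $\sqrt Tf_T$ and $\sqrt T\vc\hat D$ converge jointly to
\[
\bar\mu_f+\psi_f\qquad\text{and}\qquad\vc\bar D+\psi_\theta-V_{\theta f}V_{ff}^{-1}\psi_f .
\]
These are jointly normal and uncorrelated, with covariance matrices $V_{ff}$ and $V_{\theta\theta.f}$. Standardizing gives (\ref{limit}), and the continuous mapping theorem gives $DRLM(\theta^*)\to_dL$.

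It remains to show that $\Pr[L=b]=0$. The expression $(L-b)\det W$ is a polynomial in the standard normal variables that generate $(x,Y)$. Since $W\succeq Y'Y$, we have $L\le x'x$, so $L<b$ with positive probability. The polynomial is therefore not identically zero, and it vanishes with probability zero.

\subsection{Proof of Theorem 1}

Let $M=I_k-P$. The four components $Px$, $Mx$, $PY$ and $MY$ are independent, and $Mx$ and $PY$ have mean zero. For nonrandom $v$ we have $S(v)=\var(Y'v)$, so the independence of $PY$ and $MY$ gives $S(v)=S(Pv)+S(Mv)$.

Condition on $(Px,MY)$. The score is then a sum of two independent centered normal vectors:
\[
s=Y'x=(PY)'(Px)+(MY)'(Mx)\ \sim\ N(0,W_0),\qquad W_0=S(Px)+Y'MY .
\]
The weight matrix is at least as large as this covariance matrix:
\[
W=W_0+S(Mx)+Y'PY\succeq W_0 .
\]
Since $s$ lies in the range of $W_0$ almost surely, (\ref{max}) gives
\[
L=s'W^{-1}s\le s'W_0^+s .
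\]
Conditionally, the right side is $\chi^2$ with $\operatorname{rank}(W_0)\le m$ degrees of freedom. Hence $\Pr[L>cv_{\chi^2(m)}(\alpha)]\le\alpha$, and Lemma 1 gives (\ref{claim}).

In case a, let $P$ project on the span of $\mu$. Then $PD=0$ because $D'\mu=0$. The covariance between $\vc(PY)$ and $\vc(MY)$ is $\Lambda\otimes PM=0$, so they are independent. In case b, take $P=0$ if $\mu=0$, and $P=I_k$ if $D=0$.

\subsection{Proof of Theorem 2}

\paragraph{The minimizer.} We have
\[
\frac{T}{r^2}\,Q_p(\theta)=\frac{3(1+\theta)^2}{1+\theta^2}+\frac{(2\theta-3/2)^2}{1+\sigma^2\theta^2},
\]
which equals $21/4$ at zero. For $\sigma=0$, it equals
\[
\frac{21}4+\theta^2\Big(4-\frac{6\theta}{1+\theta^2}\Big)\ge\frac{21}4+\theta^2 .
\]
Now let $0<\sigma\le1/6$. For $|\theta|\le2$, the second term is lower than at $\sigma=0$ by at most $(11/2)^2\sigma^2\theta^2\le\frac{121}{144}\theta^2$. For $|\theta|>2$, the second term alone is at least $(5/4)^2/(\frac14+\frac1{36})=\frac{45}8>\frac{21}4$. So zero is the unique minimizer.

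\paragraph{a.} Let $\sigma=0$. With independent standard normal $u$, $v$ and $z$, write
\[
x_1=\sqrt3\,r+\frac{u+v}{\sqrt2},\qquad Y_1=\sqrt3\,r+\frac{u-v}{\sqrt2},\qquad x_2=-\frac{3r}2+z,\qquad Y_2=2r .
\]
Put $\epsilon=1/(\sqrt{10}\,r)$, $\eta=\sqrt{3/5}$, $\zeta=\eta u+\sqrt{2/5}\,z$ and $N=(u^2-v^2)/2$. Then $\zeta$ is standard normal. Substituting in $L=(x'Y)^2/(x_1^2+Y'Y)$ gives $L=t_\epsilon^2$, where
\[
t_\epsilon=\frac{\zeta+\epsilon N}{R_\epsilon},\qquad
R_\epsilon^2=1+2\epsilon\eta u+\epsilon^2(u^2+v^2)=(\eta+\epsilon u)^2+\epsilon^2v^2+\tfrac25 .
\]
Since $R_\epsilon^2\ge2/5$, the first two $\epsilon$-derivatives of $R_\epsilon$ and $t_\epsilon^2$ are bounded by polynomials in $|u|,|v|,|z|$, uniformly for $|\epsilon|\le1$. This justifies differentiating under the expectations below.

Let $G(\epsilon)=\Pr[t_\epsilon>c]$. Changing the signs of $u$ and $z$ turns $-t_\epsilon$ into $t_{-\epsilon}$. Therefore
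\begin{equation}\label{even}
\Pr[L>c^2]=G(\epsilon)+G(-\epsilon)=\alpha+\epsilon^2G''(0)+o(\epsilon^2).
\end{equation}
Let $g(\cdot\mid u)$ be the $N(\eta u,2/5)$ density, which is the density of $\zeta$ given $(u,v)$. Then
\[
G(\epsilon)=E\int_{cR_\epsilon-\epsilon N}^\infty g(w\mid u)\,dw .
\]
At $\epsilon=0$ the lower limit equals $c$, and its first and second derivatives are
\[
A=c\eta u-N=\tfrac12\big[\eta^2c^2+v^2-(u-\eta c)^2\big],\qquad B=c\big(\tfrac25u^2+v^2\big).
\]
By Bayes' rule, $E[H\,g(w\mid u)]=\phi(w)E[H\mid\zeta=w]$ for any polynomial $H$ in $(u,v)$. Hence
\[
G''(0)=-\phi(c)E[B\mid\zeta=c]-\frac{d}{dw}\Big\{\phi(w)E[A^2\mid\zeta=w]\Big\}_{w=c}.
\]
Given $\zeta=w$, the variables $u-\eta c\sim N(\eta(w-c),2/5)$ and $v\sim N(0,1)$ are independent. So $E[A^2\mid\zeta=w]$ is an even function of $w-c$, and its derivative at $w=c$ is zero. Given $\zeta=c$, the variable $2A$ has mean $\frac35(c^2+1)$ and variance $2+2(\frac25)^2=\frac{58}{25}$, and $B$ has mean $c(6c^2+29)/25$. Thus
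\[
G''(0)=c\,\phi(c)\left[\frac{9(c^2+1)^2+58}{100}-\frac{6c^2+29}{25}\right]
=c\,\phi(c)\,\frac{(3c^2-1)^2-50}{100}.
\]
With (\ref{even}) and Lemma 1, this proves (\ref{excess}). If $\alpha\le0.10$, then $c^2>2.7$ and $(3c^2-1)^2>7.1^2>50$, so the excess is positive for large $r$.

For $\sigma>0$, add $\sigma$ times a further independent standard normal variable to $Y_2$. As $\sigma\to0$, the resulting $L$ converges almost surely to its value at $\sigma=0$. By Fatou's lemma, $\Pr[L>c^2]>\alpha$ persists for small $\sigma$.

\paragraph{b.} We expand $E\,t_\epsilon^2$, using
\[
R_\epsilon^{-2}=1-2\epsilon\eta u+\epsilon^2\big[(4\eta^2-1)u^2-v^2\big]+o(\epsilon^2).
\]
The constant term is one, and the linear term is zero by the sign change above. The coefficient of $\epsilon^2$ is
\[
EN^2-4\eta E[\zeta Nu]+(4\eta^2-1)E[\zeta^2u^2]-E[\zeta^2v^2]
=1-\frac{12}5+\frac75\cdot\frac{11}5-1=\frac{17}{25},
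\]
because $E[\zeta Nu]=\eta$ and $E[\zeta^2u^2]=1+2\eta^2$. Fix $r$ so large that $E\,t_\epsilon^2>1$.

In the stacked model, $Q_p$ is a sum of $m$ copies of the objective function above, so zero is its unique minimizer. The matrix $Y$ is block diagonal and $W$ is diagonal, so $L$ is a sum of $m$ independent copies of $t_\epsilon^2$. By the law of large numbers, $L/m\to_pE\,t_\epsilon^2>1$, while $cv_{\chi^2(m)}(\alpha)/m\to1$. Lemma 1 completes the proof.

\subsection{Proof of Theorem 3}

\paragraph{Every limit problem with $\mu\ne0$ comes from a model.} Suppose $D'\mu=0$, and let $\kappa$ exceed the largest eigenvalue of $\Sigma$. Add the term $g_t\,\theta'\theta$ to (\ref{model}), where $g_t=\kappa\mu/\sqrt T$ is a nonrandom element of the data vector. This changes neither $V(\theta)$ nor the moments and their derivatives at zero. Since $(1+\kappa\theta'\theta)I_k\succeq V_{ff}(\theta)$,
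\[
TQ_p(\theta)\ge\frac{\|(1+\kappa\theta'\theta)\mu+D\theta\|^2}{1+\kappa\theta'\theta}\ge(1+\kappa\theta'\theta)\,\mu'\mu ,
\]
while $TQ_p(0)=\mu'\mu$. So $\theta^*=0$ is the unique minimizer, and Assumptions 1--3 hold with the given $\mu$, $D$ and $\Sigma$.

\paragraph{A violation in the tail.} Suppose that $\Gamma=\var(Ya)$ is not a multiple of $I_k$. Choose $\mu\ne0$ that is not an eigenvector of $\Gamma$, and then $d\perp\mu$ with $h=d'\Gamma\mu\neq0$. Because $k>m$, there is a $D$ of rank $m$ with $Da=d$ and $D'\mu=0$.

Consider the limit problem with means $r\mu$ and $rD$. We may write $x=r\mu+\xi_1$ and $Ya=rd+\Gamma^{1/2}\xi_2$, with $\xi=(\xi_1',\xi_2')'\sim N(0,I_{2k})$. Restricting the maximum in (\ref{max}) to multiples of this $a$ gives
\[
L\ge\frac{(x'Ya)^2}{x'\Gamma x+\|Ya\|^2}=r^2F(\xi/r),\qquad
F(\xi)=\frac{[(\mu+\xi_1)'(d+\Gamma^{1/2}\xi_2)]^2}{(\mu+\xi_1)'\Gamma(\mu+\xi_1)+\|d+\Gamma^{1/2}\xi_2\|^2}.
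\]
Let $n=(d',\mu'\Gamma^{1/2})'$. As $\tau\to0$,
\[
F(\tau n)=\frac{(\tau\|n\|^2+\tau^2h)^2}{\|n\|^2+4\tau h+O(\tau^2)}=\|\tau n\|^2-2\tau^3h+O(\tau^4).
\]
So $F(\tau n)>\|\tau n\|^2$ for small $\tau$ with $\tau h<0$. By continuity, there are an open ball $U$ and constants $b_1<b_2$ such that $\|\xi\|^2<b_1$ and $F(\xi)>b_2$ on $U$. For some $C>0$,
\[
\Pr[L>r^2b_2]\ge\Pr[\xi\in rU]\ge Cr^{2k}e^{-r^2b_1/2},
\]
whereas $\Pr[\chi^2(m)>r^2b_2]=O(r^me^{-r^2b_2/2})$. For large $r$, (\ref{claim}) therefore fails at the level $\alpha=\Pr[\chi^2(m)>r^2b_2]$, a contradiction.

Finally, $\var(Ya)=\sum_{i,j}a_ia_j\Sigma_{ij}$, where the $\Sigma_{ij}$ are the blocks of $\Sigma$. If this is a multiple of $I_k$ for all $a$, then so is every $\Sigma_{ij}+\Sigma_{ij}'$. With symmetric blocks, this means $\Sigma=\Lambda\otimes I_k$.

\subsection{Proof of Corollary 1}

The matrix square root is continuous, so $(x_T,\tilde Y_T)$ converges in distribution to a pair that satisfies (\ref{limit}) with the same $\mu$ and $D$ and with $\Lambda\otimes I_k$ in place of $\Sigma$. The limiting weight matrix is at least $(x'x)\Lambda$, so it is nonsingular almost surely. The rest of the proof of Lemma 1 and the proof of Theorem 1a then apply unchanged. If $\hat\Sigma=\hat\Lambda\otimes I_k$, then $\tilde Y_T=Y_T$ and the two statistics are equal.

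\end{document}
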